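# What the Anchor Buys: Exact Limits of Mutual Information Estimation with an Unnormalized Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic trained by InfoNCE recovers the density ratio $\frac{p(x,y)}{p(x)p(y)}$ only up to an unknown factor $C(y)$. Ryu et al. (2025) remove this factor with an *anchor* class. In this paper, we determine how much mutual information (MI) can be recovered when the factor is left in place. Suppose that $N$ queries are each scored against $K$ samples and that the ratio is at most $M$. We show that the minimax risk equals, exactly, that of estimating one linear functional of a binomial mixture. It follows that consistent estimation is possible precisely when $M\ll K\min\{K,\log N\}$, and we find the sharp constant in the error exponent. We then characterize the signed combinations of InfoNCE objectives that are Fisher consistent. One of them lower-bounds MI for every critic and has bias at most $4M/K^2$ at its optimum, which is the optimal order. No proper scoring rule achieves this: its bias cannot vanish once $M$ exceeds a constant multiple of $K$.

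## 1 Introduction

The InfoNCE objective (van den Oord et al., 2018) has two well-known weaknesses as an estimator of MI. With $K$ samples its value cannot exceed $\log K$ (Poole et al., 2019), and its optimal critic is determined only up to a factor $C(y)$ (Ma and Collins, 2018). Ryu et al. (2025) point out that the second weakness prevents one from escaping the first with a plug-in estimator. They fix the normalization by adding an anchor class, and they extend the construction to all proper scoring rules.

This raises the question of how much is lost without the anchor. If one is handed a perfect InfoNCE critic and may process its softmax outputs in any way, is $\log K$ still the limit?

We show that it is not. After a particular randomization, the rank of the positive sample is a binomial variable with a random success probability $A$, and $\mathbb E\log(1/A)$ is the MI. In the minimax sense, this rank is all that matters. The range of MI that can be estimated turns out to be
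$$\log K+\log\min\{K,\log N\},$$
which saturates at $2\log K$. The anchor remains valuable: without it, an error polynomially small in $N$ requires $K$ of order $M\log N$.

We also show that $2\log K$ is reached by a variational lower bound that is maximized by the true ratio. The bound is a signed combination of ordinary InfoNCE objectives with at most $K$ samples. For large $K$ it is necessarily an *improper* scoring rule, so it lies outside the framework of Ryu et al.

Proofs are deferred to Appendix B. We use natural logarithms.

## 2 Preliminaries

### 2.1 InfoNCE and Its Ambiguity

Let $q_1\ll q_0$ have density ratio $r$, and write $\mathbb E_1,\mathbb E_0$ for the two expectations. For a critic $s\ge0$ and independent samples $x_1\sim q_1$ and $x_2,\dots,x_k\sim q_0$, the InfoNCE objective is
$$\mathcal D_k(s)\triangleq\mathbb E\log\frac{s(x_1)}{\frac1k\sum_{i=1}^k s(x_i)}.$$
We call $s$ *admissible* if it is positive $q_1$-almost surely and $\mathcal D_2(s)>-\infty$. The maximizers of $\mathcal D_k$ are the positive multiples of $r$, and the maximum is the $k$-way Jensen–Shannon divergence of Ryu et al.

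For MI, one takes $q_1=p(x|y)$ and $q_0=p(x)$ and averages over $y$. The optimal critics are then $C(y)r(x,y)$, where $r(x,y)=\frac{p(x,y)}{p(x)p(y)}$.

### 2.2 Unanchored Estimators

A *group* consists of a pair $(x_1,y)\sim p(x,y)$ and $n\triangleq K-1$ independent negatives $x_2,\dots,x_K\sim p(x)$. The part of its scores that does not depend on $C(y)$ is the softmax vector
$$\boldsymbol\eta\triangleq\Bigl(\frac{r(x_i,y)}{\sum_j r(x_j,y)}\Bigr)_{i=1}^K .$$
An *unanchored estimator* $\hat I$ is any function, possibly randomized, of the softmax vectors of $N$ independent groups. Let $\mathcal P_M$ be the class of joint distributions with $r\le M$, on which the MI $I$ ranges over $[0,\log M]$. We study
$$\mathcal R_{K,N}(M)\triangleq\inf_{\hat I}\sup_{p\in\mathcal P_M}\mathbb E|\hat I-I|.$$
For comparison, a perfect anchored critic reveals $\log r(x_1,y)$. Averaging it gives error at most $(1+\log M)/\sqrt N$, whatever the value of $K$.

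**Clustering Models.** Given a law $\mu$ on $[1/M,1]$, draw $a\sim\mu$ and a uniform point $\theta$ of $\mathbb R/\mathbb Z$. Set $y=(a,\theta)$, and let $x$ be uniform on the arc $[\theta,\theta+a]$. Then $p(x)$ is uniform, and $r$ equals $1/a$ on the arc and $0$ elsewhere. This distribution lies in $\mathcal P_M$ and has $I=\int\log(1/a)\,d\mu$.

## 3 Mutual Information Estimation without Anchor

Let $U_1,\dots,U_K$ be independent and uniform on $(0,1)$. Define the *randomized rank*
$$B\triangleq\#\{i\ge2:\ \eta_i\ge U_1U_i\,\eta_1\}.$$

**Lemma 1.** *For every $p\in\mathcal P_M$ there is a random variable $A\in[1/M,1]$ such that $B\mid A\sim\mathrm{Bin}(n,A)$ and $\mathbb E\log(1/A)=I$.*

Through the rank, every distribution therefore looks like a clustering model with the same MI. In a clustering model, the softmax vector contains no information beyond the rank. Together these facts give an exact answer.

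**Theorem 2 (Exact reduction).** *Let $K\ge2$, $N\ge1$ and $M>1$.*

*(a) $\mathcal R_{K,N}(M)$ equals the minimax absolute error for estimating $\int\log(1/a)\,d\mu$ from $N$ independent draws of $\int\mathrm{Bin}(n,a)\,d\mu(a)$, where $\mu$ ranges over laws on $[1/M,1]$.*

*(b) We have*
$$\inf_N\mathcal R_{K,N}(M)=\inf_f\sup_{p\in\mathcal P_M}|\mathbb Ef(\boldsymbol\eta)-I|=\mathcal E_n(M)\triangleq\min_{\deg P\le n}\ \max_{1/M\le a\le1}|P(a)+\log a|.$$

### 3.1 The Price of Dropping the Anchor

Only some moments of $A$ can be learned from $N$ groups. Their effective number is
$$d_*\triangleq\max\Bigl\{d\le n:\ N\tbinom{2n}{n+d}\ge\tbinom{2n}{n}\Bigr\}.$$
We have $d_*^2\asymp K\min\{K,\log N\}$ as $K,N\to\infty$. Moreover, $d_*^2\sim K\log N$ if $\log N=o(K)$, and $d_*=n$ if $N\ge4^n$; see Appendix A.

**Theorem 3 (Minimax risk).** *Let $K,N,M\to\infty$ with $K=o(M\log N)$ and $\log M\le N^{1/3}$. Put $\xi\triangleq d_*/\sqrt M$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, eventually,*
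$$C_\varepsilon^{-1}\log(1+\xi^{-2})\,e^{-(2+\varepsilon)\xi}\ \le\ \mathcal R_{K,N}(M)\ \le\ C_\varepsilon\log(1+\xi^{-2})\,e^{-(2-\varepsilon)\xi}.$$

The estimator behind the upper bound is explicit. Let $b_{n,i}(u)\triangleq\binom ni u^i(1-u)^{n-i}$. For a polynomial $h=\sum_{i=1}^n h_ib_{n,i}$, set $\psi_h(j)\triangleq\sum_{i=j+1}^n h_i/i$. Since $\mathbb P(\mathrm{Bin}(n,a)<i)=\int_a^1 i\,b_{n,i}(u)\,du/u$, Lemma 1 gives
$$I-\mathbb E\psi_h(B)=\mathbb E\int_A^1\frac{1-h(u)}{u}\,du.\tag{1}$$
We average $\psi_h(B)$ over the groups, choosing $h$ close to $1$ on $[1/M,1]$.

The theorem has three consequences in its regime. **First**, the risk vanishes if and only if $M=o(K\min\{K,\log N\})$. **Second**, when it vanishes and $\log N=o(K)$,
$$\mathcal R_{K,N}(M)=\exp\Bigl(-(2+o(1))\sqrt{K\log N/M}\Bigr).$$
**Third**, the risk is at least $N^{-o(1)}$, far above the anchored rate.

The condition $K=o(M\log N)$ marks the end of this slow regime. With $n=\lceil M\log N\rceil$ negatives, take $h(u)=1-(1-u)^n$. Then Eq. (1) bounds the bias by $(\log M)/N$, and $0\le\psi_h\le1+\log n$. The risk is thus $O((\log M+\log\log N)/\sqrt N)$, nearly the anchored rate.

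### 3.2 Signed Combinations of InfoNCE Reach $2\log K$

The rank estimator evaluates a critic that is already correct. We now look for one objective that both identifies the critic and bounds MI from below. For real coefficients $c_2,\dots,c_K$, not all zero, define
$$\mathcal D_h(s)\triangleq\sum_{k=2}^Kc_k\mathcal D_k(s),\qquad h(u)\triangleq\sum_{k=2}^Kc_k\bigl(1-(1-u)^{k-1}\bigr).$$
Every nonzero polynomial $h$ of degree at most $K-1$ with $h(0)=0$ arises in this way. All the terms can be estimated without bias from subsets of a single group.

Subtracting one lower bound from another would ordinarily destroy both the bound and its maximizer. Here the outcome is governed by $h$, whatever the signs of the individual coefficients.

**Theorem 4 (Fisher consistency and validity).**

*(a) The admissible maximizers of $\mathcal D_h$ are exactly the positive multiples of $r$, for every pair $q_1\ll q_0$, if and only if $h\ge0$ on $[0,1]$.*

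*(b) If $0\le h\le1$ on $[0,1]$, then every admissible critic satisfies $\mathcal D_h(s)\le\mathcal D_h(r)\le D(q_1\|q_0)$. If also $\mathbb E_1r<\infty$, then*
$$D(q_1\|q_0)-\mathcal D_h(r)\le\mathbb E_1[r]\int_0^1(1-h(u))\,du.$$

For InfoNCE itself, the last integral is $1/K$. To do better, let $\mathsf P_k$ be the Legendre polynomials on $[0,1]$, normalized by $\mathsf P_k(0)=1$, and let
$$\kappa_L\triangleq L^{-2}\sum_{k=0}^{L-1}(2k+1)\mathsf P_k .$$
We use the standard facts that $|\mathsf P_k|\le1$ on $[0,1]$ and $\int_0^1\mathsf P_k\mathsf P_l=\delta_{kl}/(2k+1)$ (Szegő, 1975). They give
$$\kappa_L(0)=1,\qquad|\kappa_L|\le1\ \text{on }[0,1],\qquad\int_0^1\kappa_L^2=L^{-2}.\tag{2}$$
Applying Theorem 4 for each $y$ and averaging yields the following.

**Corollary 5.** *Let $K\ge3$, $L=\lceil K/2\rceil$ and $h=1-\kappa_L^2$. Then $\mathcal D_h$ is a lower bound on MI, it is maximized exactly by the critics $C(y)r(x,y)$, and on $\mathcal P_M$,*
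$$0\le I-\mathcal D_h(r)\le M/L^2\le 4M/K^2 .$$

For $K=3$, the bound is $\frac94\mathcal D_3-\frac32\mathcal D_2$. For $K=64$, its bias guarantee is the one that Theorem 4 gives InfoNCE with $1024$ samples. On the clustering model with $a=L^{-2}$, its optimal value is at least $2\log L-1$.

The order $M/K^2$ cannot be improved. Indeed, Theorems 2(b) and 3, with $N$ growing sufficiently fast, show that $\mathcal E_{K-1}(K^2)$ stays bounded away from zero.

Corollary 5 concerns the population objective. By Theorem 3, no unanchored estimator can exploit the full range up to order $K^2$ unless $N$ is exponential in $K$.

### 3.3 Proper Scoring Rules Cannot Match This

Ryu et al. place the positive sample at a uniformly random position $z$ and score the softmax vector with a rule $\lambda_z$. Without an anchor, the objective at the true ratio is $\mathbb E\Phi(\boldsymbol\eta)$, where $\Phi(\boldsymbol\eta)\triangleq-\sum_z\eta_z\lambda_z(\boldsymbol\eta)$. If the rule is proper, then $\Phi$ is convex.

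**Proposition 6.** *For every real-valued convex $\Phi$ on the simplex and every $M\ge30K$,*
$$\sup_{p\in\mathcal P_M}|\mathbb E\Phi(\boldsymbol\eta)-I|\ge\frac14\log\frac{M}{30K}.$$

The objective in Corollary 5 also comes from a scoring rule, obtained by averaging each InfoNCE term over the subsets that contain $z$. At $M=K^{3/2}$ its bias tends to zero, while the bound in Proposition 6 diverges. This rule is therefore improper for all large $K$.

An improper rule can still be Fisher consistent because the critic scores one sample at a time. It cannot choose its report separately for each $K$-tuple.

### 3.4 Discussion on Existing Approaches

**Bounds Beyond $\log K$.** The interpolated bounds of Poole et al. (2019) and multi-label contrastive predictive coding (Song and Ermon, 2020) can exceed $\log K$. They use a learned normalizer or compare scores across queries, so they are sensitive to $C(y)$. The reweighted $\alpha$-InfoNCE objective is insensitive to $C(y)$, but it is not a lower bound in general. McAllester and Stratos (2020) study a different limitation, that of distribution-free confidence bounds.

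**Extrapolation.** Nowozin (2018) debiases importance-weighted evidence bounds by signed jackknife combinations, at the cost of the bound property. To our knowledge, Theorem 4 is the first criterion under which signed combinations of InfoNCE keep both the bound and its maximizer.

**Channel Simulation.** Goc and Flamich (2024, Lemma IV.1) compare the KL divergence with their channel simulation divergence by applying the probability integral transform to the law of $U_1r(x_1)$. Lemma 1 uses the same calculation. Randomizing the negatives as well turns their inequality into an identity for an observable rank.

**Binomial Mixtures.** Polynomial approximation and moment matching are standard in functional estimation (Jiao et al., 2015; Wu and Yang, 2016). The resolution $\min\{n,\sqrt{n\log N}\}$ for binomial mixtures is due to Tian et al. (2017) and Vinayak et al. (2019), who obtained it up to constants under Wasserstein loss. Lee and Kennedy (2026) treat smooth mixing densities, and Hernández (2026) treats the information carried by sparse categorical features. Theorem 2 brings MI estimation for arbitrary alphabets into this model. Theorem 3 handles a functional that is singular at the boundary, and it requires the resolution $d_*$ with its exact leading constant.

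## 4 Concluding Remarks

An unnormalized critic determines MI up to $\log K+\log\min\{K,\log N\}$, and its irreducible error is exactly a polynomial approximation error. The anchor removes this limit and restores the parametric rate for every $K$. Our finite-sample results assume an exact critic and fresh negatives for each query. We have not analyzed the error from training the critic, and we have not tested whether signed objectives are practical to optimize.

## A Spectral Facts on the Binomial Kernel

Let $\gamma_{n,d}\triangleq\binom{2n}{n+d}/\binom{2n}{n}$, which is zero for $d>n$. For $d\le n$,
$$g(d)\triangleq-\log\gamma_{n,d}=\sum_{k=1}^d2\operatorname{artanh}\frac{2k-1}{2n+1}.$$
Hence $g(d)/d$ is increasing and $\gamma_{n-1,d}\le\gamma_{n,d}$. Also $g(d)\ge d^2/K$ always, $g(d)\le2d^2/n$ for $d\le n/2$, and $g(d)\sim d^2/n$ for $d=o(n)$. Together with $\binom{2n}n\le4^n$, these bounds give the stated properties of $d_*$.

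**Lemma 7.**

*(a) If $f=\sum_jf_jb_{n,j}$ has degree at most $d\le n$, then $\sum_jf_j^2\le(2n+1)\gamma_{n,d}^{-1}\int_0^1f^2$.*

*(b) Let $\Delta$ be a signed measure on $[0,1]$ with total variation $\|\Delta\|$ that annihilates all polynomials of degree less than $d$. Then $\sum_j(\int b_{n,j}\,d\Delta)^2\le\gamma_{n,d}\|\Delta\|^2$.*

*Proof.* We use the eigenvalue formula of Derriennic (1981): for $0\le k\le n$,
$$\sum_jb_{n,j}\int_0^1b_{n,j}\mathsf P_k=\frac{\gamma_{n,k}}{n+k+1}\,\mathsf P_k.$$
It shows that the coefficient vector $Q_k$ of $\mathsf P_k$ in the basis $(b_{n,j})$ has entries $\frac{n+k+1}{\gamma_{n,k}}\int b_{n,j}\mathsf P_k$. Thus $\langle Q_k,Q_l\rangle=\frac{n+k+1}{\gamma_{n,k}}\int\mathsf P_k\mathsf P_l$. The $Q_k$ therefore form an orthogonal basis of $\mathbb R^{n+1}$, with
$$\|Q_k\|^{-2}=\frac{(2k+1)\gamma_{n,k}}{n+k+1}=\gamma_{n,k}-\gamma_{n,k+1}.$$
Expanding $f$ in Legendre polynomials proves (a).

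For (b), the inner product of $(\int b_{n,j}\,d\Delta)_j$ with $Q_k$ is $\int\mathsf P_k\,d\Delta$. This vanishes for $k<d$ and is otherwise at most $\|\Delta\|$ in absolute value. Parseval's identity and a telescoping sum finish the proof. ∎

## B Deferred Proofs

### B.1 Proof of Lemma 1

Condition on $y$, and let $W\triangleq U_1r(x_1)\in(0,M]$. Its distribution function
$$F(w)=\mathbb E_1\min\{1,w/r\}=\mathbb E_0\min\{r,w\}$$
is continuous, so $F(W)$ is uniform. Given $W$, the events $\{r(x_i)\ge U_iW\}$ for $i\ge2$ are independent, with common probability
$$A\triangleq\mathbb E_0\min\{1,r/W\}=F(W)/W.$$
Since $\min\{1,r/W\}\ge r/M$, we have $A\ge1/M$. Finally,
$$\mathbb E\log(1/A)=\mathbb E\log W-\mathbb E\log F(W)=(\mathbb E_1\log r-1)+1.$$
Averaging over $y$ proves the claim. ∎

### B.2 Proof of Theorem 2

(a) By Lemma 1, an estimator for the binomial problem can be applied to the ranks, with $\mu$ the law of $A$. Its worst-case risk does not increase.

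Conversely, in the clustering model with law $\mu$, the rank $B$ counts the negatives that fall in the arc. It has law $\int\mathrm{Bin}(n,a)\,d\mu$. The vector $\boldsymbol\eta$ is uniform on $\{1\}\cup S$, where $S$ is a uniformly random $B$-element subset of $\{2,\dots,K\}$. So $\boldsymbol\eta$ can be simulated from $B$ without knowing $\mu$. Every unanchored estimator thus yields a binomial estimator with no larger worst-case risk.

(b) Write a best approximating polynomial as $\sum_jf_jb_{n,j}$. The function $f(\boldsymbol\eta)\triangleq\mathbb E[f_B\mid\boldsymbol\eta]$ is bounded, and its bias is at most $\mathcal E_n(M)$ by Lemma 1. Its sample average has risk at most $\mathcal E_n(M)+O(N^{-1/2})$.

By the Hahn–Banach and Riesz theorems, some signed measure on $[1/M,1]$ of total variation $2$ annihilates the polynomials of degree at most $n$ and integrates $\log(1/a)$ to $2\mathcal E_n(M)$. Its positive and negative parts are probability measures. Their clustering models give the same law of $\boldsymbol\eta$, while their MIs differ by $2\mathcal E_n(M)$. This proves both lower bounds. ∎

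### B.3 Proof of Theorem 3

Fix $\delta\in(0,\frac12)$, small in terms of $\varepsilon$. Constants may depend on $\delta$, and all statements are meant sufficiently far along the sequence. We have $d_*\to\infty$, $K=O(d_*^2)$, and $\xi^2\le K\log N/M=o(\log^2N)$.

**Upper bound.** Let $L$ be the largest integer with $2L-2\le(1-\delta)d_*$, and let $\tau=1/(M-1)$. Define
$$1-h(u)\triangleq\frac{\kappa_L(v)^2}{\kappa_L(-\tau)^2},\qquad v=(1+\tau)u-\tau .$$
Then $h(0)=0$, and $u\in[1/M,1]$ corresponds to $v\in[0,1]$. Each $\mathsf P_k(-t)$ is a polynomial in $t$ with positive coefficients. Together with Eq. (2), this gives $0\le1-h\le1$ on $[0,1]$ and $\int_0^1(1-h)\le\tau+L^{-2}$.

By Eq. (1), the bias is at most
$$\kappa_L(-\tau)^{-2}\int_0^1\frac{\kappa_L(v)^2}{v+\tau}\,dv\le\kappa_L(-\tau)^{-2}\log\Bigl(1+\frac1{L^2\tau}\Bigr).$$
For the inequality, note that among functions with values in $[0,1]$ and integral $L^{-2}$, the indicator of $[0,L^{-2}]$ maximizes the integral against a decreasing weight. Since $L^2\tau\ge\xi^2/16$, the logarithm is at most $16\log(1+\xi^{-2})$.

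To bound the prefactor, we use Laplace's formula
$$\mathsf P_k(-\tau)=\frac1\pi\int_0^\pi\bigl(1+2\tau+2\sqrt{\tau(1+\tau)}\cos\theta\bigr)^k\,d\theta .$$
The integrand is positive. Restricting to $\cos\theta\ge1-\delta$ gives $\mathsf P_k(-\tau)\ge c\,(1+2(1-\delta)\sqrt\tau)^k$. The terms with $k\ge\lfloor(1-\delta)L\rfloor$ carry weight at least $\delta$ in $\kappa_L$. As $\tau\to0$ and $2L\sqrt\tau\ge(1-\delta)\xi$, we obtain
$$\kappa_L(-\tau)^2\ge c\,e^{4(1-\delta)^3L\sqrt\tau}\ge c\,e^{2(1-\delta)^4\xi}.$$
The bias therefore satisfies the claimed bound.

For the sampling error, monotonicity of $g(d)/d$ gives $\gamma_{n,2L-2}^{-1}\le N^{1-\delta}$. By Lemma 7(a),
$$\sum_i(1-h_i)^2\le(2n+1)(\tau+L^{-2})N^{1-\delta}=O(N^{1-\delta}\log N).$$
The Cauchy–Schwarz inequality then gives $\max_j|\psi_h(j)|\le1+\log K+O(\sqrt{N^{1-\delta}\log N})$. Since $\log K\le N^{1/3}+\log\log N$, the average of $\psi_h(B)$ has standard deviation $O(N^{-\delta/3})$. This is negligible, because $\xi=o(\log N)$ makes the claimed bound at least $N^{-o(1)}$.

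**Lower bound.** We construct two mixing laws that are indistinguishable but have different values of the functional.

*Step 1: a signed measure.* Let $m=\lceil(1+\delta)(d_*+1)\rceil$ and $\sigma=m^{-2}$. Monotonicity of $g(d)/d$ gives $\gamma_{n,m}\le N^{-1-\delta}$. Define a polynomial $\Omega$ of degree $m+1$ by
$$\Omega(\sin^2(\theta/2))=\tfrac14\sin\theta\sin m\theta .$$
Its zeros are $v_i=\sin^2(\frac{i\pi}{2m})\ge i^2\sigma$ for $0\le i\le m$, and $|\Omega'(v_i)|\ge m/2$. For $t=\sinh^2(\phi/2)$ we have $|\Omega(-t)|=\frac14\sinh\phi\sinh m\phi$. Hence
$$mt\le|\Omega(-t)|\le\sqrt t\,e^{2m\sqrt t}\qquad(0\le t\le1).\tag{3}$$

Add the nodes $v_{-1}=-\sigma$ and $v_{-2}=-2\sigma$. Put $\omega(v)=(v+\sigma)(v+2\sigma)\Omega(v)$ and $w_i=m\sigma^2/\omega'(v_i)$. Then
$$|w_{-1}|\le1,\qquad|w_{-2}|\le\tfrac12,\qquad|w_i|\le\frac{2\sigma^2}{(v_i+\sigma)(v_i+2\sigma)}\quad(i\ge0).$$
Summing gives $\sum|w_i|\le4$ and $\sum|w_i|(v_i+2\sigma)\le6\sigma$.

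Let $\tau'=(1+2\sigma)/(M-1)$ and $t_0=2\sigma+\tau'$. The points $a_i=(v_i+t_0)/(1+t_0)$ lie in $[1/M,1]$. Let $\Delta$ put mass $w_i$ at $a_i$. It is a multiple of a divided difference on $m+3$ nodes, so it annihilates polynomials of degree at most $m+1$. Writing $a\Delta$ for the measure $a\,d\Delta(a)$, we have
$$\|\Delta\|\le4,\qquad n\|a\Delta\|\le n(6\sigma+4\tau')=O(\log N).$$

*Step 2: separation.* Partial fractions give $\sum_iw_i/(t+v_i)=-m\sigma^2/\omega(-t)$, and $\omega(-t)$ has constant sign for $t>2\sigma$. Put $t_1=t_0+\sigma$ and $\zeta=m\sqrt{t_1}$. By Eq. (3), $|\omega(-t)|\le(t-2\sigma)\,t_1^{3/2}e^{2\zeta}$ on $[t_0,t_1]$. Using $\sum w_i=0$, we get
$$\Bigl|\int\log a\,d\Delta\Bigr|=\int_{t_0}^\infty\frac{m\sigma^2\,dt}{|\omega(-t)|}\ge\zeta^{-3}e^{-2\zeta}\log\Bigl(1+\frac1{m^2\tau'}\Bigr).$$
Now $m\sqrt{\tau'}\le(1+2\delta)\xi$ and $\zeta\le\sqrt3+m\sqrt{\tau'}$. It follows that
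$$\Bigl|\int\log a\,d\Delta\Bigr|\ge c\log(1+\xi^{-2})\,e^{-2(1+3\delta)\xi}.\tag{4}$$

*Step 3: indistinguishability.* Let $\bar a=\max\{1/M,1/K\}$, and let $\nu$ be the law with density proportional to $a^{-2}$ on $[\bar a,1]$. This density is at least $a^{-2}/K$.

Let $V$ be the $(j+1)$-th smallest of $K$ independent uniform variables. It has density $Kb_{n,j}$ and mean $(j+1)/(K+1)$. By Hölder's inequality,
$$\nu_j\triangleq\int b_{n,j}\,d\nu\ge\frac{\mathbb E[V^{-2};V\ge\bar a]}{K^2}\ge\frac{\mathbb P(V\ge\bar a)^3}{K^2(\mathbb EV)^2}\ge\frac{(1-\bar a)^{3K}}{(j+1)^2}=\frac{N^{-o(1)}}{(j+1)^2}.$$

With $\Delta_\pm$ the positive and negative parts of $\Delta$, define the probability measures
$$\mu_\pm=\Delta_\pm/4+(1-\|\Delta\|/8)\,\nu .$$
Both dominate $\nu/2$, and $\mu_+-\mu_-=\Delta/4$. Write $\Delta_j=\int b_{n,j}\,d\Delta$, so that $j\Delta_j=n\int b_{n-1,j-1}\,d(a\Delta)$. Apply Lemma 7(b) to both $\Delta$ and $a\Delta$. The $\chi^2$-divergence between the two binomial mixtures is then at most
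$$\sum_j\frac{\Delta_j^2}{8\nu_j}\le N^{o(1)}\sum_j(1+j^2)\Delta_j^2\le N^{o(1)}\gamma_{n,m}\bigl(\|\Delta\|^2+n^2\|a\Delta\|^2\bigr)\le N^{-1-\delta+o(1)}.$$
The total variation distance between the $N$-fold products therefore tends to zero. Le Cam's two-point inequality and Theorem 2(a) give $\mathcal R_{K,N}(M)\ge(\frac18-o(1))\,|\int\log a\,d\Delta|$. Eq. (4) completes the proof. ∎

### B.4 Proof of Theorem 4

**An integral representation.** For an admissible $s$, let $p_s(t)\triangleq\mathbb E_0[1-e^{-ts}]$. This is a smooth increasing bijection from $(0,\infty)$ onto $(0,q_0(s>0))$. Denote its inverse by $t_s$. Frullani's formula
$$\log(1+\beta/\alpha)=\int_0^\infty e^{-t\alpha}(1-e^{-t\beta})\frac{dt}t$$
and Tonelli's theorem give
$$\log k-\mathcal D_k(s)=\int_0^\infty\bigl(1-(1-p_s(t))^{k-1}\bigr)\mathbb E_1[e^{-ts}]\frac{dt}t=\int_0^1\bigl(1-(1-u)^{k-1}\bigr)w_s(u)\,du.$$
Here we substituted $u=p_s(t)$ and set
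$$w_s(u)\triangleq\frac{\mathbb E_1[e^{-v}]}{\mathbb E_0[ve^{-v}]},\qquad v\triangleq t_s(u)\,s,$$
with $w_s(u)=0$ for $u\ge q_0(s>0)$. Admissibility gives $\int_0^1 uw_s(u)\,du<\infty$, so all these integrals are finite.

For the true ratio, $w_r=1/t_r$ on $(0,q_0(r>0))$. For the constant critic $\mathbf 1$, we have $w_{\mathbf 1}=1/t_{\mathbf 1}$ with $t_{\mathbf 1}(u)=-\log(1-u)$, and $\mathcal D_k(\mathbf 1)=0$. Subtracting and summing over $k$ yields
$$\mathcal D_h(s)=\int_0^1h(u)\bigl(w_{\mathbf 1}(u)-w_s(u)\bigr)\,du.\tag{5}$$

**Proof of (a).** We claim that $w_s\ge w_r$ pointwise. This is trivial for $u\ge q_0(r>0)$. Otherwise $u<q_0(r>0)\le q_0(s>0)$, so both $v=t_s(u)s$ and $v^*=t_r(u)r$ are defined, and
$$\frac{w_s(u)}{w_r(u)}=\frac{\mathbb E_0[v^*e^{-v}]}{\mathbb E_0[ve^{-v}]}.$$
By strict convexity of the exponential, $(v^*-v)e^{-v}\ge e^{-v}-e^{-v^*}$, with equality only when $v=v^*$. The right side has $q_0$-mean $(1-u)-(1-u)=0$. This proves the claim, with strict inequality on $(0,q_0(r>0))$ unless $s\propto r$ almost everywhere. A nonzero polynomial $h\ge0$ is positive almost everywhere, so Eq. (5) gives sufficiency.

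For necessity, suppose that $h(\alpha)<0$ for some $\alpha\in(0,1)$. On two points, take $q_1=q_0=(\alpha,1-\alpha)$ and $s=(1,e^{-T})$. The logarithm in $\mathcal D_k$ is $-T+O(1)$ when the positive has the low score and some negative has the high score. It is $O(1)$ otherwise. Hence
$$\mathcal D_h(s)=-(1-\alpha)h(\alpha)\,T+O(1)\to+\infty\qquad(T\to\infty),$$
and $r$ is not a maximizer.

**Proof of (b).** Jensen's inequality gives $p_r(t)\le1-e^{-t}$, so $w_r\le w_{\mathbf 1}$. For small $\epsilon>0$, undoing the substitution gives
$$\int_\epsilon^1(w_{\mathbf 1}-w_r)\,du=\int_{t_{\mathbf 1}(\epsilon)}^{t_r(\epsilon)}e^{-t}\frac{dt}t+\mathbb E_1\int_{t_r(\epsilon)}^\infty(e^{-t}-e^{-tr})\frac{dt}t.$$
Let $\epsilon\to0$. The first term vanishes, because $p_r(t)/t\to1$ as $t\to0$. In the second term, the inner integral has the sign of $\log r$, and its absolute value increases to $|\log r|$. The negative part of $\log r$ is $q_1$-integrable, so monotone convergence gives
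$$D(q_1\|q_0)=\int_0^1(w_{\mathbf 1}-w_r)\,du.\tag{6}$$
Part (a) and Eqs. (5) and (6) prove $\mathcal D_h(s)\le\mathcal D_h(r)\le D(q_1\|q_0)$ when $0\le h\le1$.

Finally, $1-e^{-z}\ge z/(1+z)$ and Jensen's inequality give
$$p_r(t)\ge\mathbb E_1\frac t{1+tr}\ge\frac t{1+t\,\mathbb E_1r}.$$
Thus $w_r(u)\ge1/u-\mathbb E_1r$. This also holds where $w_r=0$, since letting $t\to\infty$ shows $q_0(r>0)\ge1/\mathbb E_1r$. As $w_{\mathbf 1}(u)\le1/u$, we conclude that $w_{\mathbf 1}-w_r\le\mathbb E_1r$. Integrating against $1-h$ proves the bias bound. ∎

### B.5 Proof of Proposition 6

Let $\beta$ be the supremum in the statement. Let $\phi_j$ be the average of $\Phi$ over the uniform vectors on $(j+1)$-element subsets of $\{1,\dots,K\}$. A uniform vector on a set is the average of the uniform vectors on its subsets with one element removed. By convexity, $\phi_j$ is therefore nonincreasing in $j$.

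In the clustering model with fixed $a$, we have $\mathbb E\Phi(\boldsymbol\eta)=\phi_0-F(a)$, where
$$F(a)\triangleq\sum_{j\ge1}(\phi_0-\phi_j)\,b_{n,j}(a).$$
The coefficients are nonnegative, so $F\ge0$ and $F(a)/(a(1-a)^{n-1})$ is nondecreasing.

Take $a_0=1/M$, $a_1=1/(2en)$ and $a_2=1/n$. Since $(1-1/n)^{n-1}\ge1/e$, we get $F(a_1)\le F(a_2)/2$. By the definition of $\beta$,
$$\log\frac{a_1}{a_0}-2\beta\le F(a_1)-F(a_0)\le F(a_1)\le F(a_2)-F(a_1)\le\log\frac{a_2}{a_1}+2\beta .$$
Hence $4\beta\ge\log\frac M{4e^2n}\ge\log\frac M{30K}$. ∎
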